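# Elementary Proofs for Robust Local Search Under Implementation Errors

Claude

*Autonomous unpublished manuscript*

A design that is implemented with an error in a Euclidean ball can be judged by its highest cost over that ball. For a continuously differentiable cost, Bertsimas, Nohadani, and Teo characterized the descent directions of this worst case cost, using Danskin's theorem and the Karush-Kuhn-Tucker conditions. We prove the same characterization, under the same assumptions, with neither tool. The proof rests on a first-order expansion and one inequality for balls.

The same inequality gives a short analysis of their local search for convex costs with a nonempty bounded set of minimizers, and shows that differentiability is not needed there. With vanishing, nonsummable step sizes, every infinite run approaches the set of robust optima. A finite run ends at an optimum under the exact stopping test, but need not do so under a fixed positive tolerance.

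*Subject classifications:* Robust optimization; Implementation errors; Descent directions; Minimax problems

## 1. Introduction

A design is rarely built exactly as specified. Robust optimization accounts for this by minimizing the highest cost that an admissible error can cause. Bertsimas, Nohadani, and Teo (2007, 2010), henceforth BNT, developed a local search for this problem when the errors lie in a Euclidean ball and the cost is continuously differentiable.

Their main theorem states that a direction lowers the worst case cost to first order exactly when it makes an obtuse angle with every worst error and the gradient vanishes at no worst realization. A second theorem concerns convergence for convex costs. Our numbering of their results, and our comments on their proofs, refer to the 2007 manuscript.

The only earlier proofs of these theorems known to us are those of BNT. They combine

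1. Danskin's formulas for the directional derivative and the subdifferential of a max-function (see Danskin 1966, and Yu 2012 for an exposition),
2. the Karush-Kuhn-Tucker (KKT) conditions, which align the gradient with each worst error, and
3. for convergence, a separating hyperplane argument and the convergence theorem for subgradient methods (see Shor 1998).

In this paper, we prove the main theorem by comparing the old and the new ball directly. We never compute the directional derivative, never show that gradients and worst errors are aligned, and never follow the worst errors as the design moves. For a reader who takes Danskin's theorem and the KKT conditions as given, the original deduction is also short. Our gain is that neither has to be assumed or proved. For the convergence theorem, we also dispense with gradients, subgradients and separation. Beyond basic calculus and compactness, we use only that a finite convex function is continuous and has one-sided derivatives along lines.

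Several ingredients are borrowed. The picture of a ball moving away from its worst points is the intuition that BNT offer for their theorem. Linearizing under a maximum is classical (see Demyanov and Malozemov 1974). So is treating near-maximizers apart from all other points, as in Chebyshev approximation (see Cheney 1966); Katzourakis (2026) uses near-maximizers to extend Danskin's formula. The distance estimate that ends our convergence proof is Shor's. That it needs only a normal to a level set is known from quasiconvex minimization (see Nesterov 1984, Kiwiel 2001, and Nesterov 2023, Section 2). We write out each of these steps in full.

**Structure of the paper:** Section 2 sets up the problem, states both theorems and explains the ideas of their proofs. Section 3 shows by an example why the stopping test needs care. Section 4 concludes. The complete proofs are in Appendices A and B, which are independent of each other.

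## 2. The Robust Problem Under Implementation Errors

### 2.1. Problem Definition

Let $f:\mathbb{R}^n\to\mathbb{R}$ be a continuous *nominal cost* and let $\Gamma>0$. We write $\|\cdot\|$ for the Euclidean norm and $d'u$ for the inner product. The *uncertainty set* and the *worst case cost* are

$$\mathcal U:=\{u\in\mathbb{R}^n \mid \|u\|\le\Gamma\},\qquad g(x):=\max_{u\in\mathcal U}f(x+u).$$

The robust problem is to minimize $g$. The *worst errors* at $x$ form the nonempty compact set

$$\mathcal U^*(x):=\{u\in\mathcal U\mid f(x+u)=g(x)\}.$$

### 2.2. A Geometric Inequality

For every $u\in\mathcal U$ and $h\in\mathbb{R}^n$,

$$\|u+h\|\le\Gamma+\frac{2h'u+\|h\|^2}{2\Gamma}. \tag{1}$$

To see this, expand the right side of $2\Gamma\|u+h\|\le\Gamma^2+\|u+h\|^2$ and use $\|u\|\le\Gamma$.

Thus, a short step at a fixed obtuse angle to $u$ ends inside the ball, at a depth at least proportional to its length. A step at a right angle to $u$ leaves the ball by at most a second-order amount.

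### 2.3. Descent Directions

**Definition 1.** A vector $d$ is a *descent direction* at $x$ if

$$g'(x;d):=\lim_{t\downarrow0}\frac{g(x+td)-g(x)}{t}<0.$$

**Theorem 1 (BNT, Theorem 1).** *Let $f$ be continuously differentiable and let $x,d\in\mathbb{R}^n$. Then $g'(x;d)$ exists, and it is negative if and only if*

$$d'u<0\quad\text{and}\quad\nabla f(x+u)\ne0\qquad\text{for all }u\in\mathcal U^*(x). \tag{2}$$

Appendix A contains the proof. It has one idea for each implication:

(i) If (2) fails, the shifted ball contains a point whose cost is $g(x)+o(t)$.

(ii) If (2) holds, the shift carries every nearly worst point inside the old ball, with room of order $t$ to spare. That room can be used to climb along the gradient. The climb ends at a cost of at most $g(x)$, so it began below $g(x)$ by an amount of order $t$.

### 2.4. Convergence of the Local Search

The search moves in the direction that points most strongly away from the worst errors. Define

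$$\beta_x(d):=\max_{u\in\mathcal U^*(x)}d'u.$$

This function of $d$ is continuous, positively homogeneous and subadditive.

**Algorithm 1.**

*Step 0.* Choose $x^1$ and step sizes $t_k>0$. Set $k:=1$.

*Step 1.* Let $d^k$ minimize $\beta_{x^k}(d)$ over $\|d\|\le1$, and let $\beta_k\le0$ be the minimum value.

*Step 2.* Stop if the stopping test is met. Otherwise set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

We consider two stopping tests. The *$\epsilon$-test*, for a fixed $\epsilon>0$, is $\beta_k>-\epsilon$. This gives precisely the algorithm of BNT, since their second-order cone program is infeasible when $\beta_k>-\epsilon$ and returns $d^k$ otherwise. The *exact test* is $\beta_k=0$.

**Theorem 2 (compare BNT, Theorem 2).** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, not necessarily differentiable, with a nonempty bounded set of minimizers. Let $t_k>0$, $t_k\to0$ and $\sum_kt_k=\infty$. Then the set $X^*$ of minimizers of $g$ is nonempty and compact, and the following hold.*

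*(a) Under either test, if Algorithm 1 never stops, then $\operatorname{dist}(x^k,X^*)\to0$ and $g(x^k)\to\min g$.*

*(b) Under the exact test, it can stop only at a point of $X^*$.*

*(c) Fix $x^1$, the step sizes and $\delta>0$. For all sufficiently small $\epsilon>0$, it can stop under the $\epsilon$-test only within distance $\delta$ of $X^*$.*

Part (a) is convergence in the sense of Shor's theorem, which BNT invoke. If the robust optimum is unique, the iterates converge to it. The statement in BNT does not treat finite runs separately. Read as a claim that such runs end at an exact optimum for a fixed $\epsilon>0$, it is false (see Section 3), and parts (b) and (c) replace that claim.

The proof, in Appendix B, rests on one observation: $d^k$ makes an angle of at most $90^\circ$ with the direction to every better design. Otherwise, adding a small multiple of that direction to $d^k$ would improve on the solution of Step 1.

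## 3. Example - Early Termination

Let $f(x_1,x_2)=x_1^2+2x_2^2$, $\Gamma=1$ and $x=(a,0)$ with $0\le a<1$. For $u\in\mathcal U$,

$$f(x+u)\le(a+u_1)^2+2(1-u_1^2)=2+2a^2-(u_1-a)^2,$$

with equality exactly when $\|u\|=1$. Therefore

$$g(a,0)=2+2a^2,\qquad \mathcal U^*(x)=\left\{\left(a,\pm\sqrt{1-a^2}\right)\right\},\qquad \beta_x(d)=ad_1+\sqrt{1-a^2}\,|d_2|.$$

For $a>0$, the design $x$ is not optimal, and Step 1 returns $d=(-1,0)$ with value $-a$. If $a<\epsilon$, the $\epsilon$-test stops the algorithm at once.

The example also shows that two intermediate statements of BNT require positive scale factors. Their Proposition 4 places $-d$ in the convex hull of $\mathcal U^*(x)$, and their Corollary 1(b) identifies this hull with the subdifferential of $g$. Here, the first coordinate is $1$ for $-d$, $a$ for every point of the hull, and $4a$ for every subgradient. Our proofs use neither statement.

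## 4. Conclusions

For a continuously differentiable cost and errors in a Euclidean ball, the descent directions can be identified without a formula for the directional derivative. The two conditions in (2) have separate roles: the obtuse angle creates room inside the old ball, and the nonzero gradient converts that room into a lower cost. Under the convexity and step size assumptions of Theorem 2, the same geometry yields convergence without derivatives.

## Appendix A: Proof of Theorem 1

**Proof.** By translation, assume $x=0$. The mean value theorem and the uniform continuity of $\nabla f$ on compact sets give

$$f(u+h)=f(u)+h'\nabla f(u)+o(\|h\|)\qquad\text{uniformly in }u\in\mathcal U. \tag{3}$$

Below, $t\downarrow0$ and all error terms are uniform in $u$.

*Existence.* By (3),

$$g(td)=\max_{u\in\mathcal U}\,[f(u)+t\,d'\nabla f(u)]+o(t).$$

The maximum is a finite convex function of $t\in\mathbb{R}$, equal to $g(0)$ at $t=0$. It has a right derivative there, so $g'(0;d)$ exists.

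*Necessity.* Let $u\in\mathcal U^*(0)$ violate (2). If $\nabla f(u)=0$, then $g(td)\ge f(u+td)=g(0)+o(t)$. If $d'u\ge0$, then (1) gives $\|u-td\|\le\Gamma+O(t^2)$. The ball $td+\mathcal U$ then contains a point within $O(t^2)$ of $u$, so $g(td)\ge g(0)-O(t^2)$ by (3). In both cases, $g'(0;d)\ge0$.

*Sufficiency.* Under (2), the continuous function

$$u\mapsto\max\Big\{g(0)-f(u),\ \min\{-d'u,\ \|\nabla f(u)\|\}\Big\}$$

is positive on $\mathcal U$: the first entry is positive off $\mathcal U^*(0)$, and the second is positive on it. Let $c>0$ be its minimum, and put $s:=c/(2\Gamma)$. Every $u\in\mathcal U$ falls under one of two cases.

- *Case 1: $f(u)\le g(0)-c$.* Then $f(u+td)\le g(0)-c+O(t)$, which is below $g(0)-sct$ for small $t$.

- *Case 2: $d'u\le-c$ and $\|\nabla f(u)\|\ge c$.* Once $t\|d\|^2\le c$, inequality (1) gives $\|u+td\|\le\Gamma-st$. With $v:=\nabla f(u)/\|\nabla f(u)\|$, the point $u+td+stv$ therefore lies in $\mathcal U$. Applying (3) with $h=td+stv$ and with $h=td$,
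$$g(0)\ge f(u+td+stv)=f(u+td)+st\|\nabla f(u)\|+o(t).$$

In both cases, $f(u+td)\le g(0)-sct+o(t)$. Maximizing over $u\in\mathcal U$ yields $g'(0;d)\le-sc<0$. □

## Appendix B: Proof of Theorem 2

We first relate the search direction to the designs that are better than the current one.

**Proposition 1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, let $g(z)<g(x)$, and let $d$ minimize $\beta_x$ over the unit ball. Then $\beta_x(d)<0$, $\|d\|=1$ and $d'(z-x)\ge0$.*

**Proof.** Put $e:=z-x$. We first show that $\beta_x(e)<0$. Otherwise, $e'u\ge0$ for some $u\in\mathcal U^*(x)$. Since $f(x+u+e)\le g(z)<g(x)$, continuity gives an $s>0$ such that $h:=e+su$ satisfies

$$f(x+u+h)<g(x).$$

For small $\tau>0$, we have $u-\tau h\in\mathcal U$. This is clear if $u=0$, and otherwise follows from (1) because $h'u>0$. Hence

$$f(x+u-\tau h)\le g(x).$$

The point $x+u$ is a convex combination of these two points with positive weights. So $f(x+u)<g(x)$, which contradicts $u\in\mathcal U^*(x)$.

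Thus $\beta_x(e)<0$, and homogeneity gives $\beta_x(d)<0$ and $\|d\|=1$. If $d'e<0$, then $d+\lambda e$ lies in the unit ball for small $\lambda>0$, while

$$\beta_x(d+\lambda e)\le\beta_x(d)+\lambda\beta_x(e)<\beta_x(d).$$

This contradicts the choice of $d$. □

**Proof of Theorem 2.** Let $x^0$ minimize $f$, and choose $R$ so that all minimizers of $f$ are at distance less than $R$ from $x^0$. On the sphere $\|x-x^0\|=R$, we have $f\ge f(x^0)+\eta$ for some $\eta>0$. Outside it, convexity gives

$$g(x)\ge f(x)\ge f(x^0)+\eta\|x-x^0\|/R.$$

The function $g$ is finite and convex, hence continuous. Its sublevel sets are therefore compact, and $X^*$ is nonempty and compact. Write $\rho(x):=\operatorname{dist}(x,X^*)$ and $\rho_k:=\rho(x^k)$.

(a) Fix $\delta>0$. The minimum of $g$ over $\{\rho\ge\delta\}$ is attained and exceeds $\min g$. Since $g$ is uniformly continuous near $X^*$, there is an $r\in(0,\delta)$ such that

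$$g(z)<g(x)\qquad\text{whenever }\rho(z)\le r\text{ and }\rho(x)\ge\delta.$$

Discard finitely many iterations, so that $t_k\le r$ for all $k$.

Suppose $\rho_k\ge\delta$, and let $y\in X^*$ be nearest to $x^k$. Proposition 1 with $z=y-rd^k$ gives $(d^k)'(y-x^k)\ge r$. Consequently,

$$\rho_{k+1}^2\le\|x^k+t_kd^k-y\|^2\le\rho_k^2-2rt_k+t_k^2\le\rho_k^2-rt_k. \tag{4}$$

As $\sum_kt_k=\infty$, inequality (4) cannot hold for every $k$. So $\rho_k<\delta$ for some $k$. From then on, $\rho_k<2\delta$: a step from a point with $\rho<\delta$ has length less than $\delta$, and any other step decreases $\rho$ by (4).

Since $\delta$ was arbitrary, $\rho_k\to0$. Uniform continuity near $X^*$ then gives $g(x^k)\to\min g$.

(b) If $x^k\notin X^*$, Proposition 1 with $z\in X^*$ gives $\beta_k<0$, so the exact test is not met.

(c) When $\beta_k<0$, every minimizer in Step 1 has norm one, by homogeneity. The minimizer is then unique, because the midpoint of two distinct minimizers would be a minimizer of smaller norm. Hence a run with the $\epsilon$-test follows the run with the exact test, and stops no later.

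By (a) and (b), the exact run has only finitely many iterates with $\rho_k\ge\delta$, and $\beta_k<0$ at each of them. If $\epsilon\le-\beta_k$ for all these indices, the $\epsilon$-test is met at none of them. □
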